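# Optimal Channel and Rate Selection with Arbitrarily Many Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a transmitter that learns, from acknowledgements alone, which of $C$ channels and $K$ rates to use. On each channel the success probability decreases with the rate and the throughput is unimodal. Combes and Proutiere gave an algorithm for this problem whose leading regret term involves three rates per channel. Its leading constant can be arbitrarily far from optimal, and its remainder depends on $K$. We construct an algorithm that attains the optimal constant $v(\theta)$ and has a finite-time remainder free of $K$. Up to logarithmic factors, this remainder is $G^{1/3}((v(\theta)+C)\log T)^{2/3}+G$, where $G=\sum_c\Delta_c^{-7/2}$ and $\Delta_c$ is the smallest positive gap on channel $c$. We prove that neither of the exponents $2/3$ and $7/2$ can be lowered.

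## I. Introduction

A radio link that can use many channels and many coding schemes faces a large bandit problem. Two properties keep this problem manageable: faster transmissions fail more often, and the throughput of a channel has a single peak as a function of the rate. Combes and Proutiere [1] formalized the resulting structured Multi-Armed Bandit (MAB) problem and called it $(P_U)$. Their central message is that the cost of learning need not grow with the number $K$ of rates.

Their finite-time result [1, Theorem 6] bounds the regret of the CRS-T algorithm by
$$(1+\epsilon)\,c^{\text{CRS-T}}(\theta)\log T+\Gamma_\epsilon\big(\Delta_{\rm adj}^{-2}+\log\log T\big),$$
where $\Delta_{\rm adj}$ is the smallest throughput difference between adjacent rates on any channel. This bound has two weaknesses. First, $c^{\text{CRS-T}}(\theta)$ diverges when the peak of a suboptimal channel flattens, although the optimal constant stays bounded. Second, $\Gamma_\epsilon$ depends on $K$, and $\Delta_{\rm adj}^{-2}$ is always at least of order $K^2$. We remove both weaknesses, and we determine the exponents of the remainder that must then be paid.

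*Contributions.*

- We identify the optimal constant $v(\theta)$, which corrects one constraint in [1, Theorem 2]. We reduce its constraints to an explicit two-parameter family (Theorems 1 and 2).
- We give an algorithm with regret at most $v(\theta)\log T$ plus a remainder that involves neither $K$ nor $\Delta_{\rm adj}$. It needs no knowledge of the horizon or the gaps, and it allows success probabilities equal to 0 or 1 (Theorem 4).
- We show that a remainder that is uniform in $K$ must grow like $(\log T)^{2/3}$. It must also grow like the inverse gap to the power $7/2$, even if a constant factor is conceded in the leading term (Theorem 3).

*Paper organization.* Section II reviews earlier work and Section III sets up the model. Section IV contains the lower bounds. Section V presents the algorithm and its guarantee. The proofs are in the appendix.

## II. Related work

With one channel, it is asymptotically optimal to explore only the neighbours of the best rate [3], [4]. Monotone success probabilities without unimodality are treated in [5]. Several unimodal clusters of arms are considered in [6], [7], without reaching the optimal constant. In [7], every arm of the best cluster is also assumed to beat every arm outside it.

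The optimal constant of a structured bandit is the value of the program of Graves and Lai [2]. Generic algorithms attain it under various regularity assumptions [8]–[11], and [12] solves the program for multimodal rewards. Asymptotic optimality alone is therefore not our contribution. These guarantees, however, are asymptotic or have remainders that depend on the number of arms. Better dependence on the number of arms is known for linear models [13].

The closest work is that of Wagenmaker and Foster [14]. They observed that learning the Graves–Lai allocation has a price of its own, and bounded this price through an abstract coefficient of the model class. Jun and Zhang [15] showed that a $\log\log T$ term can be unavoidable. We know of no earlier bound for $(P_U)$ that combines the optimal constant with a remainder uniform in $K$, and of no earlier lower bound on such a remainder.

We borrow several techniques. Finding a candidate and then verifying it follows Karnin [16]. The search combines successive elimination [17] with the one-sided discretization used in posted pricing [18]. Optimistic allocations and tracking come from [9], [19], and mixture martingales are used as in [20]. The main new ingredient is Lemma 3: a small grid of rates, chosen from two estimated numbers, supports a nearly optimal allocation.

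## III. Models

### A. Channel model and regret

We use the slotted model of [1]. There are $C\ge2$ channels and $K\ge2$ known rates, normalized so that
$$1/\rho\le r_1<\dots<r_K=1.$$
In each slot, one packet is sent on a pair $(c,k)$. It succeeds with unknown probability $\theta_{ck}$, independently of the past, and a success earns $r_k$. The throughput of the pair is $\mu_{ck}=r_k\theta_{ck}$.

The best pair $d^\star=(c^\star,k^\star)$ is assumed unique, with throughput $\mu^\star$. Define
$$\Delta_{ck}=\mu^\star-\mu_{ck},\qquad \Delta_c=\min_{k:(c,k)\ne d^\star}\Delta_{ck},\qquad \Delta=\min_c\Delta_c .$$
If $t_{ck}(T)$ counts the uses of $(c,k)$ in the first $T$ slots, the regret is $R(T)=\sum_{c,k}\Delta_{ck}\mathbb E[t_{ck}(T)]$.

We write $I(p,q)$ for the Kullback–Leibler divergence between Bernoulli laws, and $\phi(p)=\arcsin\sqrt p$.

### B. Structural properties

An index $j$ is a *mode* of $\lambda\in[0,1]^K$ if $r_k\lambda_k$ is nondecreasing for $k\le j$ and nonincreasing for $k\ge j$. Let $\mathcal S$ be the set of nonincreasing vectors that have a mode. The members of $\mathcal S$ with a given mode form a convex set.

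Let $\bar\Theta$ be the set of $\theta\in\mathcal S^C$ with a unique best pair. Let $\Theta\subset\bar\Theta$ be the subset on which every channel is strictly unimodal; this is the class $(P_U)$ of [1]. It is dense in $\bar\Theta$, because mixing a vector of mode $j$ with $(\frac12\min(1,r_j/r_k)^2)_k$ makes it strictly unimodal.

We prove the lower bounds on $\Theta$ and the upper bound on $\bar\Theta$. The channels that exceed a throughput $m$ form the set
$$\mathcal A(m)=\{\lambda\in\mathcal S:\max_k r_k\lambda_k>m\}.$$

## IV. Regret Lower Bounds

### A. The leading term

Define $v(\theta)=\sum_c v_c$, where
$$v_{c^\star}=\sum_{k:\,|k-k^\star|=1,\ r_k>\mu^\star}\frac{\Delta_{c^\star k}}{I(\theta_{c^\star k},\mu^\star/r_k)},\tag{1}$$
and, for $c\neq c^\star$,
$$v_c=\inf\Big\{\sum_k\alpha_k\Delta_{ck}:\ \alpha\ge0,\ \ \sum_k\alpha_kI(\theta_{ck},\lambda_k)\ge1\ \ \forall\lambda\in\mathcal A(\mu^\star)\Big\}.\tag{2}$$

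An algorithm is *uniformly good* if $R(T)=o(T^a)$ for all $a>0$ and $\theta\in\Theta$. The first theorem specializes the bound of [2].

**Theorem 1.** *Every uniformly good algorithm satisfies $\liminf_{T\to\infty} R(T)/\log T\ge v(\theta)$ for all $\theta\in\Theta$.*

**Remark 1.** The constant $c_U(\theta)$ of [1, Theorem 2] is at least $v(\theta)$, and it can be larger. Its derivation raises the best rate of a suboptimal channel alone, which may violate monotonicity. For example, take $r=(1/2,1)$, $\theta_1=(0.4,0.4)$ and $\theta_2=(0.2,0.2)$. Both programs require $\alpha_{21}I(0.2,0.8)\ge1$. The program of [1] also requires $\alpha_{22}I(0.2,0.4)\ge1$, whereas (2) only requires $(\alpha_{21}+\alpha_{22})I(0.2,0.4)\ge1$. Theorem 4 shows that the smaller value is attainable.

We next make the constraints explicit. Fix a suboptimal channel and drop its index. Let $k^\circ$ be a mode of this channel and $\mu^\circ=\mu_{k^\circ}$. Take $m\ge\mu^\circ$, an index $j$ with $r_j>m$, and $y\in[\mu_j,\mu^\circ]$. Let $B$ be the set of indices between $j$ and $k^\circ$, inclusive, and put
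$$\nu^{j,y}_k=\max\Big\{\frac m{r_j}\mathbf 1_{k\le j},\ \frac{\bar\mu_k}{r_k}\Big\},\qquad \bar\mu_k=\begin{cases}y,&k\in B,\\ \min(\mu_k,y),&k\notin B.\end{cases}\tag{3}$$

**Theorem 2.** *The value of (2) is unchanged if $\mathcal A(\mu^\star)$ is replaced by the family (3) with $m=\mu^\star$. Moreover, $v_c\le6\Delta_c^{-2}$ for every channel $c$.*

### B. The remainder

The next theorem applies to all algorithms, including those that know the horizon.

**Theorem 3.** *Let $C=2$ and $\rho=13$.*

*(i) For every $A\ge1$ there is $\kappa>0$ with the following property. For infinitely many $T$, there is a rate set on which every algorithm satisfies*
$$R(T)>A\,(v(\theta)+1)\log T+\kappa\,\Delta^{-7/2}$$
*for some $\theta\in\Theta$ with $\Delta\le(\log T)^{-1/2}$.*

*(ii) There is $\kappa>0$ with the following property. For infinitely many $T$, there is a rate set on which every algorithm satisfies*
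$$R(T)>v(\theta)\log T+\kappa\,(\log T)^{2/3}$$
*for some $\theta\in\Theta$ with $\Delta\ge1/200$.*

The exponent $7/2$ can be understood as follows. Ruling out a flat channel with gap $\Delta$ costs about $\Delta^{-2}\log T$. A bump of height $s$ reveals the mode and lowers this cost to about $\Delta s^{-2}\log T$. Bumps therefore matter once $s$ is of order $\Delta^{3/2}$, and locating such a bump costs about $\Delta s^{-3}=\Delta^{-7/2}$.

## V. Algorithm

Our algorithm, GRIT (Grid-based Rate Identification and Testing), works in rounds. Each round selects a candidate pair and then alternates between testing and exploiting it. The algorithm uses a small constant $\epsilon_0$ and a large integer $i_0$. Both depend only on $\rho$ and are fixed in the proof.

### A. Elimination

The first subroutine takes a set of channels $\mathcal C'$, a final scale $\gamma\in\{1/2,1/4,\dots\}$ and a confidence parameter $b\ge1$.

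---

**Algorithm 1** ELIM$(\mathcal C',\gamma,b)$

All pairs on the channels of $\mathcal C'$ start active. For $u=1/2,1/4,\dots,\gamma$:

1. Split $(0,1]$ into the intervals $((p-1)u,pu]$. On each channel and in each interval, *probe* the two lowest active rates (or the only one), with $\lceil b/u^2\rceil$ new packets each.
2. *Represent* each active pair by the highest probed rate, in its channel and interval, that does not exceed its own rate.
3. Let $z$ be the largest empirical throughput at this scale. Remove every pair whose representative has empirical throughput below $z-4u$.

Return the active set and the last value of $z$.

---

### B. The GRIT algorithm for MAB problem $(P_U)$

The *groups* associated with a candidate $\hat d$ are the other channels and the neighbours of $\hat d$ on its own channel. Each neighbour is treated as a channel with a single rate.

---

**Algorithm 2** GRIT

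For $i=i_0,i_0+1,\dots$, set $h=2^i$ and $H=h^3$, and run the following round on new packets.

1. For $\gamma=1/2,1/4,\dots$, set $L=\log(CH/\gamma)$ and run ELIM(all channels, $\gamma$, $hL^2$). Stop at the first such *attempt* that leaves a single active pair $\hat d$, and keep its $\gamma$ and $L$. Reset the counter $S$ to 0, unless the previous round was completed with the same candidate.
2. Set $\sigma=e^{-hL}$. Send $n_\sigma=\lceil8L^2\sigma^{-4}\rceil$ packets on $\hat d$. If their empirical throughput is $\hat\mu$, set $m=\max(0,\hat\mu-3\sigma^2/4)$.
3. Discard the groups that have no rate above $m$. Build a grid for every other group (Section V-C).
4. For each *level* $\ell=1,\dots,H$:
   - (a) Advance the test of each group to level $\ell$ (Algorithm 3).
   - (b) Send $n_\sigma$ new packets on $\hat d$. Abandon the round if their empirical throughput is below $m+\sigma^2/4$.
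   - (c) Increase $S$ by 1 and send $\lceil e^S\rceil$ *exploitation* packets on $\hat d$.

---

### C. The grid and the test of a group

Let $g$ be the scale at which the last pair of the group was removed in the final attempt. Set
$$\eta=g^{3/2},\qquad \epsilon=\min(\epsilon_0,\ g^{-1/2}/h),\qquad \Lambda(r)=\log\frac r{r-m}\quad(r>m).$$

For a neighbour, the grid $Q$ is its single rate. For a channel $c$, run ELIM$(\{c\},\gamma',L^2)$, where $\gamma'$ is the largest power of two not exceeding $\eta/2$, and let $z$ be the returned value. Two rates belong to the same *cell* when both of the following hold:

- they give the same value of $\big\lfloor\frac1{\epsilon\eta}\int_0^r\frac{du}{\eta+|u-z|}\big\rfloor$;
- both are at most $m$, or both lie in $(m,m+\sigma)$, or both are at least $m+\sigma$ and give the same value of $\big\lfloor\frac L{\epsilon\eta}\log(L+\Lambda(r))\big\rfloor$.

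The grid $Q$ consists of the first and last index of each cell. Let $n=|Q|$, and let $k_0\in Q$ be the index of the lowest rate above $m$.

The test keeps one *main* stream of packets for each $k\in Q$. It also keeps an *auxiliary* stream at rate $r_{k_0}$, indexed by 0. Stream $k$ has $N_k$ packets and empirical success probability $\hat\theta_k$. With the convention $\lambda_0=\lambda_{k_0}$, define
$$Z=\inf_{\lambda\in\mathcal A(m)}\sum_{k\in Q\cup\{0\}}\big[N_kI(\hat\theta_k,\lambda_k)-\log(N_k+1)\big].$$
For $k\in Q$ and a probability vector $w$ on $Q$, define
$$J_k=\{p:|\phi(p)-\phi(\hat\theta_k)|\le L/\sqrt{N_k}\},\qquad \underline\Delta_k=\max(g,\ m-r_k\max J_k),$$
$$\iota(w)=\inf_{\lambda\in\mathcal A(m),\ 0<\lambda<1}\ \sum_{k\in Q}w_k\max_{p\in J_k}I(p,\lambda_k).$$
The function $\iota$ is finite and upper semicontinuous, so the maximum below exists.

---

**Algorithm 3** Test of a group

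Start the round with one packet in each main stream. To advance to level $\ell$:

1. Extend the auxiliary stream until it contains $\lceil\epsilon\ell\rceil+n$ failures.
2. While $Z<\ell+2L$, make a *step*. In the $t$-th step of the round, choose $w_t$ to maximize $\iota(w)/\sum_kw_k\underline\Delta_k$. Then extend each main stream to $N_k=\lceil1+\sum_{u\le t}w_{uk}\rceil$ packets.

Abandon the round if the test is about to exceed $e^{6L}$ packets in total.

---

### D. Regret of GRIT

**Theorem 4.** *There is a constant $\Gamma$, depending only on $\rho$, such that for all $C$ and $K$, all rate sets, all $\theta\in\bar\Theta$ and all $T\ge3$, GRIT satisfies*
$$R(T)\le v(\theta)\log T+\Gamma\mathcal L^7\Big[G^{1/3}\big((v(\theta)+C)\log T\big)^{2/3}+G\Big],$$
*where $G=\sum_c\Delta_c^{-7/2}$ and $\mathcal L=\log(C\Delta^{-1}\log T)$.*

The leading constant is optimal by Theorem 1, and the exponent $2/3$ is optimal by Theorem 3(ii). Young's inequality also gives, for all $\varepsilon\in(0,1]$ at once,
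$$R(T)\le\big((1+\varepsilon)v(\theta)+\varepsilon C\big)\log T+O\Big(\varepsilon^{-2}\mathcal L^{21}\sum_c\Delta_c^{-7/2}\Big).$$
Theorem 3(i) then shows that the exponent $7/2$ is optimal.

**Remark 2.** These optimality statements concern bounds that are uniform over rate sets, and they treat each exponent separately. A fixed rate set may allow a smaller remainder. Also, $\Delta$ and $\Delta_{\rm adj}$ are not comparable: $\Delta$ ignores near-ties among suboptimal pairs, but it is small whenever some pair nearly ties with the best one.

## VI. Conclusion

The optimal regret constant for joint channel and rate selection can be reached with a finite-time remainder that depends only on the number of channels, the ratio of the extreme rates and the gaps to the best pair. We have determined the exponents of this remainder in $\log T$ and in the inverse gap. We have not optimized the logarithmic factors, the numerical constants or the computational cost of GRIT.

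## Appendix

Elementary facts about $I$ are collected in Lemma 5 at the end. We also use the standard consequence of the chain rule and data processing (see [21, Lemma 1]). For a bounded stopping time $\tau$ and an event $E$ determined by time $\tau$, put $p=\mathbb P_\theta(E)$ and $q=\mathbb P_\lambda(E)$. Then
$$\sum_{c,k}\mathbb E_\theta[t_{ck}(\tau)]\,I(\theta_{ck},\lambda_{ck})\ge I(p,q)\ge\max\Big\{2(p-q)^2,\ p\log\frac1q-\log2\Big\}.\tag{4}$$

## Proof of Theorem 1

Assume that the lower limit is finite. Pass to a subsequence that attains it and along which $\mathbb E[t_{ck}(T)]/\log T\to\alpha_{ck}$ for all suboptimal pairs.

Let $\lambda\in\Theta$ agree with $\theta$ at $d^\star$, have a different best pair, and have finite divergences from $\theta$. Apply (4) to the event $\{t_{d^\star}(T)\ge T/2\}$. Since the algorithm is uniformly good, we obtain $\sum\alpha_{ck}I(\theta_{ck},\lambda_{ck})\ge1$.

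For $c\ne c^\star$, this gives the constraint of (2) for every strictly unimodal member of $\mathcal A(\mu^\star)$ with coordinates in $(0,1)$. The mixing of Section III-B and Lemma 5(a) extend it to all of $\mathcal A(\mu^\star)$. Channel $c$ thus contributes at least $v_c$.

Now take an index $k$ from (1), and $x$ slightly above $\mu^\star/r_k$. On channel $c^\star$, replace $\theta_l$ by $\max(\theta_l,x)$ for all $l\le k$. This is an admissible $\lambda$. Every modified index $l$ lies on the same side of $k^\star$ as $k$. It satisfies $I(\theta_l,x)\le I(\theta_k,x)$ and $\Delta_{c^\star l}\ge\Delta_{c^\star k}$. That side of $k^\star$ therefore contributes at least $\Delta_{c^\star k}/I(\theta_k,x)$. Let $x\downarrow\mu^\star/r_k$. ∎

## Proof of Theorem 2

**Lemma 1.** *Each vector (3) belongs to $\mathcal S$, has mode $j$ and has peak throughput $m$. If $\lambda\in\mathcal A(m)$ has mode $j$ and $y=\max_{k\in B}\min(r_k\lambda_k,\mu_k)$, then $y\in[\mu_j,\mu^\circ]$ and $\nu_k^{j,y}$ lies between $\theta_k$ and $\lambda_k$ for every $k$.*

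**Proof.** Write $x=m/r_j$ and $\nu=\nu^{j,y}$. The sequence $\bar\mu$ rises to $y$, is constant on $B$, and then falls. Hence $\nu$ has mode $j$ and peak $m$, and it is nonincreasing from $j$ on.

It remains to check monotonicity up to $j$. If $j\le k^\circ$, then $\nu_k=\max(x,\theta_k)$ for $k\le j$. If $j>k^\circ$, then $\bar\mu_k/r_k$ equals $\min(\theta_k,y/r_k)$ up to $k^\circ$, and equals $y/r_k$ from $k^\circ$ to $j$. In both cases $\nu\in\mathcal S$.

Since $r_j\lambda_j>m\ge\mu_j$, we have $\mu_j\le y\le\mu^\circ$. On $B$, the sequences $r_k\lambda_k$ and $\mu_k$ are monotone in opposite directions. Thus $\min(r_l\lambda_l,\mu_l)\le\max(r_k\lambda_k,\mu_k)$ for all $k,l\in B$, so $y$ lies between $r_k\lambda_k$ and $\mu_k$ on $B$.

Outside $B$, both sequences fall as we move away from $B$, so $\min(r_k\lambda_k,\mu_k)\le y$. Hence $\bar\mu_k$ lies between $r_k\lambda_k$ and $\mu_k$ for all $k$. Taking the maximum with $x$ preserves betweenness, because $\lambda_k\ge x$ for $k\le j$. ∎

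By Lemma 1, the constraints for the family (3) imply those of (2). Conversely, mixing $\nu^{j,y}$ with $(\mathbf 1_{k\le j})_k$ gives members of $\mathcal A(\mu^\star)$, and Lemma 5(a) passes their constraints to the limit.

For the bound, take $c\ne c^\star$ and split $(0,1]$ into at most $3/\Delta_c$ intervals of length at most $\Delta_c/2$. Give weight $2/\Delta_{ca}^2$ to the lowest rate $r_a$ of each interval. If $\lambda\in\mathcal S$ satisfies $r_j\lambda_j>\mu^\star$ and $r_j$ lies in the interval of $r_a$, then
$$r_j(\lambda_a-\theta_{ca})>\mu^\star-\mu_{ca}-\Delta_c/2\ge\Delta_{ca}/2.$$
By Pinsker's inequality these weights are feasible. They cost at most $(3/\Delta_c)(2/\Delta_c)$. Pinsker's inequality also gives $v_{c^\star}\le1/\Delta_{c^\star}$. ∎

## Proof of Theorem 3

For fixed $T$, the regret is continuous in $\theta$. A regret bound valid at all nearby points of $\Theta$ therefore passes to a point of $\bar\Theta$. In this proof, $O(\cdot)$ hides absolute constants, $\kappa\le1$, and $n$ is a sufficiently large integer.

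### Part (i)

Put $s=1/(2n)$ and $r_k=1/2+(k-1)s$ for $1\le k\le n+1$. Let $a,a'\in(0,1)$ be small absolute constants, and define
$$M=2000A/a,\qquad \delta=(s^2/M)^{1/3},\qquad T=\lceil\exp(a'(M\delta)^{-3/2})\rceil .$$
For large $n$ we have $s\le\delta$ and $2\delta\le(\log T)^{-1/2}$. Suppose that an algorithm satisfies the reverse of the claimed inequality at all $\theta\in\Theta$ with $\Delta\le2\delta$.

Channel 1 always has $\mu_{11}=1/4+\delta$ and $\mu_{1k}=1/(4k)$ for $k\ge2$. Channel 2 takes one of three forms.

*Flat.* Let $\theta^0_k=1/(4r_k)$.

*Bump.* For $2\le j\le n$, obtain $\theta^j$ by raising $\theta^0_j$ to $\theta^0_{j-1}$. The bump has height in $(s/4,s/2]$, so $\delta/2\le\Delta\le\delta$.

A member of $\mathcal A(\mu^\star)$ either exceeds $\mu^\star$ at $j$ or has a neighbour of $j$ at least as good as $j$. It therefore changes one of the throughputs at $j-1,j,j+1$ by at least $s/8$. This also holds for parameters near $\theta^j$. Weights $32/s^2$ on these three rates are then feasible, which gives $v+1\le200/(M\delta^2)$ near $\theta^j$. Our supposition yields
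$$R_{\theta^j}(T)\le\tfrac a{10}\delta^{-2}\log T+12\kappa\delta^{-7/2}.\tag{5}$$

*Ramp.* Choose at least $1/(40\delta)$ disjoint windows of consecutive rates, each of width between $8\delta$ and $9\delta$. For a given window, let $\lambda$ keep the success probability at its leftmost value throughout the window, and equal $\theta^0$ elsewhere.

Under $\lambda$, the pair $(1,1)$ has gap at least $\delta$, and $s/4\le\Delta\le\delta$. By the supposition and Theorem 2, $R_\lambda(T)$ is polynomial in $n$, whereas $T$ is exponential in $n$. Also, $I(\theta_k^0,\lambda_k)=O(\delta^2)$.

Let $n_0=\lfloor a\delta^{-3}\log T\rfloor$. Let $\tau$ be the minimum of $T$ and the time of the $n_0$-th use of channel 2. Let $E$ be the event that, by time $T$, channel 2 is used fewer than $n_0$ times and $(1,1)$ is used at least $T/2$ times. This event is determined by time $\tau$, and $\mathbb P_\lambda(E)\le T^{-1/2}$ for every ramp.

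Under $\theta^0$, some window is used $O(\delta n_0)$ times in expectation up to $\tau$. For that window, (4) gives
$$\tfrac12\mathbb P_{\theta^0}(E)\log T-\log2\le O(a)\log T .$$
Hence $\mathbb P_{\theta^0}(E)\le1/4$ if $a$ is small.

Likewise, some $j\in\{2,\dots,n\}$ is used $O(sn_0)$ times in expectation up to $\tau$. The left side of (4) for $\theta^0$ and $\theta^j$ is then $O(s^3n_0)=O(a')$. Thus $\mathbb P_{\theta^j}(E)\le1/2$ if $a'$ is small.

Outside $E$, at least $n_0$ packets are suboptimal. Therefore $R_{\theta^j}(T)\ge\delta n_0/4\ge\frac a5\delta^{-2}\log T$. This contradicts (5) when $\kappa<aa'M^{-3/2}/120$. ∎

### Part (ii)

We build many rates that are equally efficient sources of information, and then make one of them slightly better.

*Construction.* Put $y=0.04$, $V=0.1/I(3/4,1/2)\approx0.764$ and
$$\Phi(r,t)=V\,I(t,y/r)-(0.16-rt).$$
At $(0.08,3/4)$ we have $\Phi=0$, $\partial_t\Phi=V\log3+0.08$ and $\partial_r\Phi=6.25V+0.75$. The implicit function $t=f(r)$ therefore has $f'\approx-6.01$ and $(rf)'\approx0.269$ there. Choose $a\in(0,0.01]$ such that $f\ge0.7$, $f'\le-5$ and $(rf)'\ge1/4$ on $[0.08,0.08+a]$. Since $\Phi(0.12,0)>0>\Phi(0.12,1/3)$, there is $t_0\in(0,1/3)$ with $\Phi(0.12,t_0)=0$.

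Use the rates $r_k=0.08+ak/n$ for $k\le n$, together with $r_{n+1}=0.12$ and $r_{n+2}=1$. On channel 1, all success probabilities equal $0.16$. On channel 2, define
$$\theta^0=(f(r_1),\dots,f(r_n),t_0,0),\qquad\lambda=(y/r_1,\dots,y/r_{n+1},0.17).$$
For $j\le n$, obtain $\theta^j$ by adding $a/n$ to the $j$-th coordinate of $\theta^0$.

The instances $\theta^0$ and $\theta^j$ lie in $\Theta$, with $\mu^\star=0.16$, $v_1=0$ and $\Delta\geq0.09$. The instance $\lambda$ lies in $\bar\Theta$, has its best pair on channel 2, and has $\Delta=0.01$.

Under $\theta^j$, the gap of a rate $k\le n+1$ with $k\ne j$ equals $V\,I(\theta^j_k,\lambda_k)$. For $k=n+2$ the gap is at least this quantity, since $V\,I(0,0.17)<0.16$. For $k=j$, write the gap as $V_jI(\theta^j_j,\lambda_j)$. Since $\partial_t\Phi\ge0.08$ between $\theta_j^0$ and $\theta_j^j$, we have $V-V_j=\Omega(1/n)$.

*An upper bound on $v(\theta^j)$.* The functions $F_k(u)=I(\theta_k^j,u/r_k)$ are convex, and $F_j'(y)<0<F_{n+1}'(y)$. Choose $\alpha_j,\alpha_{n+1}>0$ such that
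$$\alpha_jF'_j(y)+\alpha_{n+1}F'_{n+1}(y)=0,\qquad\alpha_jF_j(y)+\alpha_{n+1}F_{n+1}(y)=1.$$
The four coefficients are bounded and bounded away from zero. Hence $\alpha_jF_j(y)\ge\omega$ for an absolute constant $\omega>0$.

Only the last rate exceeds $\mu^\star$, so every member of $\mathcal A(\mu^\star)$ has nondecreasing throughput. The tangent inequalities for $F_j$ and $F_{n+1}$ at $y$ then show that these two weights are feasible. Consequently,
$$v(\theta^j)\le V-\omega(V-V_j).\tag{6}$$

*A lower bound on the regret.* Let $T=\lceil e^{a'n^3}\rceil$, and suppose that the reverse of the claimed inequality holds whenever $\Delta\ge1/200$. The regret is then $O(\log T)$ under $\theta^0$, $\theta^j$ and $\lambda$.

Choose $j\le n$ with $\mathbb E_{\theta^0}[t_{2j}(T)]=O(\log T/n)$, and put $n_0=\lceil n^{-1/2}\log T\rceil$. The left side of (4) for $\theta^0$ and $\theta^j$ is $O(n^{-3}\log T)=O(a')$. For small $a'$, Markov's inequality and (4) give $\mathbb P_{\theta^j}(t_{2j}(T)\ge n_0)\le\omega/8$.

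Let $X=\sum_k\mathbb E_{\theta^j}[t_{2k}(T)]I(\theta_k^j,\lambda_k)$, and let $X'$ be the same sum without $k=j$. The event $E=\{t_{1,n+2}(T)\ge T/2\}$ has probability $1-O(\log T/T)$ under $\theta^j$ and $O(\log T/T)$ under $\lambda$. By (4), $X\ge\log T-O(\log\log T)$.

Next apply (4) to $E\cap\{t_{2j}(T)<n_0\}$, stopping at $T$ or at the $n_0$-th use of $(2,j)$. That pair contributes $O(n_0)=o(\log T)$ to the left side, so $X'\ge(1-\omega/2)\log T$. With (6), we conclude that
$$R_{\theta^j}(T)\ge V_jX+(V-V_j)X'\ge v(\theta^j)\log T+\tfrac\omega2(V-V_j)\log T-O(\log\log T).$$
The excess is $\Omega(n^{-1}\log T)=\Omega((\log T)^{2/3})$. This is a contradiction for small $\kappa$. ∎

## Proof of Theorem 4

Here $O(\cdot)$ hides constants that depend only on $\rho$. We first choose $\epsilon_0\le1/12$ small enough for Lemma 3, whose constants do not depend on $\epsilon_0$. We then choose $i_0$ large. Thus $h$ and $L$ exceed any required constant, and
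$$\epsilon\ge1/h,\qquad \sigma\le\epsilon\eta .$$
The *cost* of a set of packets is the sum of their gaps.

### A. Elimination

Call a run of ELIM *accurate* if each empirical throughput at scale $u$ is within $u$ of its mean. By Hoeffding's inequality, each estimate fails with probability at most $2e^{-2b}$.

**Lemma 2.** *An accurate run on all channels keeps $d^\star$ and costs $O(b\sum_c\Delta_c^{-2})$. A pair removed at scale $u$ has gap larger than $u$. No suboptimal pair of channel $c$ survives a scale $u<\Delta_c/7$.*

*An accurate run on one suboptimal channel $c$ returns its peak throughput to within $2\gamma$, and costs $O(b(\gamma^{-2}+\Delta_c\gamma^{-3}))$.*

**Proof.** Let $\mu^+$ be the best throughput on $\mathcal C'$. If $l$ represents $k$, then $\mu_k\le r_k\theta_l\le\mu_l+u$. Since $z\le\mu^++u$, a removed pair has $\mu_k<\mu^+-u$. A maximizer is therefore never removed, and so $z\ge\mu^+-2u$. It follows that the representative of every survivor has throughput at least $\mu^+-7u$.

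In a run on all channels, this eliminates a channel $c\neq c^\star$ once $7u<\Delta_c$. If $7u<\Delta_{c^\star}$, all survivors on $c^\star$ are represented by $k^\star$. When $k^\star>1$, monotonicity gives $r_{k^\star}-r_{k^\star-1}\ge\Delta_{c^\star}$. So $k^\star$ is the lowest rate of its interval, and it represents only itself.

For the cost, consider a rate $k$ probed at scale $u<1/2$, and let $l$ be its representative at scale $2u$. Then
$$\mu^+-\mu_k\le14u+\theta_l-\theta_k.$$
A channel has at most $2/u$ probes, with at most four in each interval of the previous scale. The total decrease of $\theta$ is at most 1. Hence $\sum(\mu^+-\mu_k)\le32$ over the probes of a channel, and this also holds at the first scale.

Each scale therefore costs at most $\lceil b/u^2\rceil(32+2(\mu^\star-\mu^+)/u)$ per channel. In a run on all channels, channel $c$ contributes only at scales $u\ge\Delta_c/14$. Summing the geometric series proves both cost bounds. ∎

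### B. The grid

Fix a group that has a rate above $m$, and drop its channel index. Thus $\Delta_k$ now denotes the gap of its rate $k$. In this subsection and the next we assume
$$\min_k\Delta_k\ge g\ge\gamma,\qquad\mu^\star-\sigma^2\le m\le\mu^\star,\qquad|z-\mu^\circ|\le\eta.\tag{7}$$
The last condition is void for a neighbour.

Let $v$ be the value of (2) for the group. For a neighbour, this is its term in (1), or zero if it has no such term. The proof of Theorem 2 gives $v\le6g^{-2}$.

The functions defining the cells are monotone in $r$. The integral is $O(L)$, and $0\le\Lambda(r)\le hL$ for $r\ge m+\sigma$. Hence
$$n=O\big(L^2/(\epsilon\eta)\big).\tag{8}$$

Put $D_k=\max(\eta,|r_k-\mu^\circ|)$. If the cell of $k$ has width $u$, then $u\le\epsilon\eta(\eta+|r_k-z|+u)$. Its endpoints $a$ and $b$ thus satisfy
$$r_b-r_a\le6\epsilon\eta D_k,\qquad\log(r_b/r_a)\le\omega_k:=6\rho\epsilon\eta D_k.\tag{9}$$

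**Lemma 3.** *Under (7), there is $\beta\ge0$ supported on $Q$ such that*
$$\sum_k\beta_kI(\theta_k,\lambda_k)\ge1\quad\forall\lambda\in\mathcal A(m),\qquad\sum_k\beta_k\Delta_k\le v+O(\epsilon(1+v)).$$

**Proof.** *Step 1: the weights.* Take $\alpha$ feasible for (2) with cost at most $v+\epsilon$. Its total mass satisfies $|\alpha|\le(v+\epsilon)/g\le7\eta^{-2}$.

In each cell $[a,b]$, write $\theta_k=p_k\theta_a+(1-p_k)\theta_b$, with $p_k$ nonincreasing, $p_a=1$, and $p_b=0$ if $b>a$. Define three allocations on $Q$:

- $\beta^1$ moves a fraction $p_k$ of each $\alpha_k$ to $a$, and the rest to $b$;
- $\beta^2$ puts mass $\epsilon|\alpha|$ on the first index $a^\circ$ of the cell of $k^\circ$;
- $\beta^3$ puts mass $\epsilon/(1-\theta_{k_0})$ on $k_0$.

By (9), $\beta^1$ costs at most $v+\epsilon+6\epsilon\eta|\alpha|$, and $\eta|\alpha|\le v+\epsilon$. Since $\mu_{a^\circ}\ge\mu^\circ-\eta/2$, the allocation $\beta^2$ costs at most $2\epsilon(v+\epsilon)$. Finally,
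$$1-\theta_{k_0}\ge m-\mu_{k_0}\ge\Delta_{k_0}/2\ge e^{1-L},\tag{10}$$
so $\beta^3$ costs at most $2\epsilon$.

It suffices to show that $\sum_k(\beta^1_k+\beta^2_k+\beta^3_k)I(\theta_k,\lambda_k)\ge1-O(\epsilon)$ on $\mathcal A(m)$. Rescaling then proves the lemma for small $\epsilon_0$.

Fix $\lambda\in\mathcal A(m)$ with mode $j$, and put $x=m/r_j$ and $\Lambda=\Lambda(r_j)$. Since $\lambda_{k_0}\ge x=1-e^{-\Lambda}$, Lemma 5(e) and (10) give
$$\sum_k\beta_k^3I(\theta_k,\lambda_k)\ge\epsilon(\Lambda-L)_+.\tag{11}$$
If $r_j<m+\sigma$, then $\Lambda\ge hL-\log\rho$, and (11) is already at least 1. Assume from now on that $r_j\ge m+\sigma$, and let $a$ be the first index of the cell of $j$.

*Step 2: an alternative for $\alpha$.* Let $\nu=\nu^{j,y}$ be the vector that Lemma 1 associates with $\lambda$. In each cell, let $\tilde\nu_k$ be the combination of the two endpoint values of $\nu$ with weights $p_k$ and $1-p_k$. Joint convexity of $I$ and Lemma 1 give
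$$\sum_k\alpha_kI(\theta_k,\tilde\nu_k)\le X:=\sum_k\beta_k^1I(\theta_k,\lambda_k).\tag{12}$$

The vector $\tilde\nu$ need not be unimodal, so we repair it. Set $\zeta=\eta$ if $j\le k^\circ$, and $\zeta=\max(\eta,\mu^\circ-y)$ otherwise. With $\omega=6\rho\epsilon\eta\zeta$ and $x'=(\mu^\star+\sigma^2)/r_a<1$, define
$$\lambda'_k=\max(x',e^{-\omega}\nu_k)\quad(k\le a),\qquad r_k\lambda'_k=\min_{a\le l\le k}r_l\tilde\nu_l\quad(k>a).$$
Up to $a$, this vector is nonincreasing and its throughput is nondecreasing. Beyond $a$, its throughput is nonincreasing and at most $r_a\nu_a\le m$. Hence $\lambda'\in\mathcal A(\mu^\star)$.

*Step 3: comparison of coordinates.* We claim that, for every $k$,
$$\sqrt{I(\theta_k,\lambda_k')}\le\sqrt{I(\theta_k,\tilde\nu_k)+2\omega}+O\big(\epsilon\eta(1+\Lambda/L)\big).\tag{13}$$

First let $k>a$. Since $r_k\ge\mu^\star\ge\mu^\circ+\eta$, we have $D_k=r_k-\mu^\circ$ and $\theta_k\le1-D_k$. Take $a\le l\le k$, and note that $\omega_l\le\omega_k$.

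If $l$ and $k$ share a cell, then $r_l\tilde\nu_l\ge e^{-\omega_k}r_k\tilde\nu_k$. Otherwise, let $b'$ end the cell of $l$ and let $a'$ begin the cell of $k$. Since $j\le b'<a'$,
$$r_l\tilde\nu_l\ge e^{-\omega_l}r_{b'}\nu_{b'}\ge e^{-\omega_l}r_{a'}\nu_{a'}\ge e^{-2\omega_k}r_k\tilde\nu_k.$$
Thus $e^{-2\omega_k}\tilde\nu_k\le\lambda'_k\le\tilde\nu_k$, and Lemma 5(c) proves (13).

Now let $k\le a$. Then $\tilde\nu_k\ge x$ and $|\log(\nu_k/\tilde\nu_k)|\le\omega_k$. Indeed, $\tilde\nu_a=\nu_a$, and on each earlier cell $\nu$ is nonincreasing with nondecreasing throughput.

Put $\nu'_k=\max(x,e^{-\omega}\nu_k)$. The indices $a$ and $j$ share a cell, and both $m$ and $r_a-m$ are at least $\sigma$. Hence
$$0\le\operatorname{logit}x'-\operatorname{logit}x\le\Lambda(r_a)-\Lambda(r_j)+\log(r_j/r_a)+O(\sigma)=O\big(\epsilon\eta(1+\Lambda/L)\big).$$
By Lemma 5(b), it suffices to prove (13) with $\nu_k'$ in place of $\lambda_k'$. Lemma 5(a) gives $I(\theta_k,\nu_k')\le I(\theta_k,\nu_k)+\omega$. Three cases cover all possibilities.

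- Suppose that $j\le k^\circ$ or $r_k<\mu^\circ-\zeta$. Then (3) gives $\nu_k=\max(x,\theta_k)$. This value minimizes $I(\theta_k,\cdot)$ on $[x,1]$, so $I(\theta_k,\nu_k)\le I(\theta_k,\tilde\nu_k)$.
- Suppose that $|r_k-\mu^\circ|\le\zeta$. Then $\omega_k\le\omega$, so $e^{-2\omega}\tilde\nu_k\le\nu_k'\le\tilde\nu_k$. Apply Lemma 5(a).
- Suppose that $r_k>\mu^\circ+\zeta$. Then $\theta_k\le1-D_k$ and $\nu_k\le\max(x,\mu^\circ/r_k)\le\max(\tilde\nu_k,1-D_k)$. Apply Lemma 5(c) with $p=\tilde\nu_k$ and $p'=\nu_k$.

This proves (13).

*Step 4: absorbing the errors.* The allocation $\alpha$ satisfies the constraint for $\lambda'$. By Minkowski's inequality, (12), (13) and $|\alpha|\eta^2\le7$,
$$1\le\sqrt{X+2\omega|\alpha|}+O(\epsilon(1+\Lambda/L)).$$
Therefore
$$X\ge1-O(\epsilon)-O(\epsilon\Lambda/L)-O(\epsilon\eta\zeta|\alpha|).$$
For large $L$, the contribution (11) absorbs the term $O(\epsilon\Lambda/L)$, up to $O(\epsilon)$.

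If $\zeta=\eta$, the last term is $O(\epsilon)$. If $\zeta>\eta$, then $j>k^\circ$ and $y=\mu^\circ-\zeta$. The definition of $y$ forces $r_{a^\circ}\lambda_{a^\circ}\le r_{k^\circ}\lambda_{k^\circ}\le y$. Since $\mu_{a^\circ}-y\ge\zeta/2$, Pinsker's inequality shows that $\beta^2$ contributes at least $\epsilon|\alpha|\zeta^2/2$. Finally,
$$\epsilon|\alpha|\big(\zeta^2/2-O(\eta\zeta)\big)\ge-O(\epsilon|\alpha|\eta^2)=-O(\epsilon).$$
This completes the proof. ∎

### C. The cost of a test

Call a test *accurate* if, for every stream and every $N\le e^{6L}$, the mean $\hat\theta$ of its first $N$ outcomes satisfies $|\phi(\hat\theta)-\phi(\theta)|\le L/\sqrt N$. Put
$$\bar v=1+v\le7g^{-2},\qquad \mathcal E=g^{-7/6}\bar v^{2/3}h^2+g^{-7/2}.$$

**Lemma 4.** *Under (7), an accurate test never causes an abandonment. Its total cost through level $\ell\le H$ is at most $v\ell+O(L^6\mathcal E)$.*

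**Proof.** We work before any abandonment, so all counts are at most $e^{6L}$. A subscript $u$ denotes a value at the start of step $u$.

*Step 1: optimism.* Let $v'$ be the cost of the allocation $\beta$ of Lemma 3. Accuracy gives $\theta_k\in J_{uk}$ and $\underline\Delta_{uk}\le\Delta_k$. Comparing $w_u$ with $\beta/|\beta|$ yields
$$\Sigma_t:=\sum_{u\le t}\sum_kw_{uk}\underline\Delta_{uk}\le v'\sum_{u\le t}\iota_u(w_u).\tag{14}$$
Also $t\le\Sigma_t/g$. Since $x\le2\log(1+x)$ on $[0,1]$, the tracking rule gives
$$\sum_{u\le t}\sum_kw_{uk}\frac{9L^2}{N_{uk}}\le W:=108\,nL^3.\tag{15}$$

*Step 2: optimistic and collected information.* Suppose that $t$ steps are complete and that another one starts at level $\ell$. Then $Z<\ell+2L$. Let $\lambda\in\mathcal A(m)$ witness this inequality, let $j$ be a mode of $\lambda$, and put $P=(\Lambda(r_j)-7L)_+$.

The auxiliary stream contains $F\ge\epsilon\ell+n$ failures. By Lemma 5(e), $N_0I(\hat\theta_0,\lambda_{k_0})\ge FP$.

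We move $\lambda$ away from 0 and 1 by setting
$$\bar\lambda_k=(1-e^{-6L})\lambda_k+e^{-6L}\,\frac{1+m/r_j}2\,\min(1,r_j/r_k).$$
Then $\bar\lambda\in\mathcal A(m)$, and both $\bar\lambda_k$ and $1-\bar\lambda_k$ are at least $e^{-\Lambda(r_j)-7L}$. Let $X=\sum_{k\in Q}N_kI(\hat\theta_k,\bar\lambda_k)$. By Lemma 5(a) and the definition of $Z$,
$$X+FP\le\ell+O(nL).\tag{16}$$
In particular, $P=O(L/\epsilon)$. The constant in (16) is absolute, so we may also take $\epsilon_0$ small enough that $\epsilon X/L\le F$.

For $u\le t$, every $p\in J_{uk}$ satisfies $|\phi(p)-\phi(\hat\theta_k)|\le3L/\sqrt{N_{uk}}$. Lemma 5(d), Minkowski's inequality and (15) now give
$$\begin{aligned}\sum_{u\le t}\iota_u(w_u)&\le\big(\sqrt X+\sqrt{(P+15L)W}\big)^2\\&\le X+\frac{\epsilon X}L(P+15L)+\frac{LW}\epsilon+(P+15L)W\\&\le(1+15\epsilon)\ell+O(nL^4/\epsilon),\end{aligned}$$
where the last line uses (16).

One further step adds at most 1 to $\Sigma$. Moreover, $\epsilon H\le g^{-1/2}h^2$ and $1/\epsilon=O(1+h\sqrt g)$. By (8) and (14), at every moment through level $\ell$,
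$$\Sigma\le v\ell+O\big(L^6\bar v\,(g^{-1/2}h^2+g^{-3/2})\big)\le v\ell+O(L^6\mathcal E).\tag{17}$$

*Step 3: the true cost.* Accuracy gives $\Delta_k\le\underline\Delta_{uk}+\sigma^2+2L/\sqrt{N_{uk}}$. By Cauchy–Schwarz and (15), the main streams cost at most
$$\Sigma+2n+1+\sqrt{\Sigma W/g}.$$
Here $W/g=O(L^5(g^{-5/2}+hg^{-2}))$. Every weighted geometric mean of the two terms of $\mathcal E$ is at most $\mathcal E$, so
$$hg^{-2}\le\mathcal E,\qquad\bar vh^3g^{-5/2}\le\mathcal E^2,\qquad\bar vh^4g^{-2}\le\mathcal E^2.$$
Together with (17), these inequalities give $n+\sqrt{\Sigma W/g}=O(L^6\mathcal E)$.

Suppose that the auxiliary stream currently holds $F$ failures. Accuracy gives $\sqrt{1-\theta_{k_0}}\le(\sqrt F+L)/\sqrt{N_0}$. By (10), this stream costs at most $4F+4L^2=O(L^6\mathcal E)$.

Every packet costs at least $g$, and a step sends at most $n$ packets. So the number of packets, including a step in progress, is $O(L^6Hg^{-9/2})$. For large $L$ this is below $e^{6L}$, and the limit is never reached. ∎

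### D. Summing over rounds

Realize the outcomes by independent sequences, one for each round, purpose and pair. Apart from the lengths of the exploitation periods, different rounds are then independent. Write $H_i=8^i$.

**(i) Exploitation of a suboptimal candidate costs $O(1)$.**

Condition on steps 1–3 of round $i$, and suppose that $\hat d\ne d^\star$. If $\mu_{\hat d}\le m$, each check in step 4(b) passes with probability at most $e^{-L^2}$, by Hoeffding's inequality.

If $\mu_{\hat d}>m$, the true parameter of some group lies in $\mathcal A(m)$. Indeed, either $d^\star$ is on another channel, or the neighbour of $\hat d$ in the direction of $d^\star$ has throughput at least $\mu_{\hat d}$. For this group, let $s_k$ count the successes in stream $k$. The process
$$\prod_{k\in Q\cup\{0\}}\frac{\int_0^1p^{s_k}(1-p)^{N_k-s_k}\,dp}{\theta_k^{s_k}(1-\theta_k)^{N_k-s_k}}$$
is a nonnegative supermartingale that starts at 1. Each integral equals $1/\big((N_k+1)\binom{N_k}{s_k}\big)$, which is at least $\hat\theta_k^{s_k}(1-\hat\theta_k)^{N_k-s_k}/(N_k+1)$. The process therefore dominates $e^Z$. By Ville's inequality, $Z$ reaches $\ell+2L$ with probability at most $e^{-\ell-2L}$.

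In both cases, round $i$ exploits a suboptimal candidate at level $\ell$ with probability at most $e^{-\ell}H_i^{-2}$.

Suppose that this happens and that the last reset occurred in round $j\le i$. Then $S=H_j+\dots+H_{i-1}+\ell$, and rounds $j,\dots,i-1$ were all completed with a suboptimal candidate. By independence, this event has probability at most $e^{-S}H_i^{-2}$. Summing over $j$, $\ell$ and $i$ bounds the expected cost by $\sum_i2i/H_i=O(1)$.

**(ii) Bad rounds are rare.**

Write $L_\gamma=\log(CH/\gamma)$. The attempt with final scale $\gamma$ sends $e^{O(L_\gamma)}$ packets. It is inaccurate with probability at most $e^{-hL_\gamma^2+O(L_\gamma)}$. The inaccurate attempts of all rounds therefore have total expected cost $O(1)$.

Let $Y_i$ be the cost of round $i$, run to its end, excluding exploitation and inaccurate attempts. Call the round *good* if all of the following hold, and *bad* otherwise:

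- its final attempt is accurate and has $\gamma\ge\Delta/14$;
- all later runs of ELIM and all tests are accurate;
- every batch of $n_\sigma$ packets estimates $\mu_{\hat d}$ to within $\sigma^2/4$.

If the final attempt has scale $\gamma$, then always $Y_i\le e^{O(hL_\gamma)}$. If that attempt is accurate, packets on $\hat d=d^\star$ cost nothing, and $Y_i\le e^{O(L_\gamma)}$.

By Lemma 2, a final scale $\gamma<\Delta/14$ requires the attempt with scale $2\gamma$ to be inaccurate. After the final attempt there are $e^{O(L_\gamma)}$ estimates. Each fails with probability at most $2e^{-L_\gamma^2}$, by Hoeffding's inequality or Lemma 5(f). Hence, for large $i_0$,
$$\mathbb E\big[(1+Y_i)\mathbf 1\{i\text{ is bad}\}\big]\le\sum_\gamma\Big(e^{-hL_\gamma^2+O(hL_\gamma)}+e^{-L_\gamma^2+O(L_\gamma)}\Big)\le H_i^{-3}.\tag{18}$$

**(iii) The cost of a good round.**

In a good round, Lemma 2 gives $\hat d=d^\star$ and shows that a group on channel $c$ has $g\ge\Delta_c/14$. Condition (7) holds for every group. Since $m\le\mu^\star-\sigma^2/2$, all checks in step 4(b) pass. By Lemma 4, the round is completed.

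The accurate attempts cost $O(hL^3\sum_c\Delta_c^{-2})$ in total. The grid of a group costs $O(L^2g^{-7/2})$. There are at most $C+1$ groups, and their values $v$ sum to $v(\theta)$.

We add the bounds of Lemma 4, use $h\Delta_c^{-2}\le\Delta_c^{-7/6}h^2+\Delta_c^{-7/2}$, and apply Hölder's inequality. The part of $Y_i$ incurred through level $\ell\ge0$ is then at most
$$v(\theta)\,\ell+O\Big(L_i^6\big[G^{1/3}((v(\theta)+C)H_i)^{2/3}+G\big]\Big),\qquad L_i=\log\frac{14CH_i}\Delta.\tag{19}$$
Theorem 2 gives $v(\theta)+C=O(G)$. So (18) and (19) imply $\mathbb E[Y_i]=O(L_i^6GH_i)$.

**(iv) Conclusion.**

Let $i^\dagger$ be the last bad round, or $i_0-1$ if there is none. It is almost surely finite by (18).

For $i>i_0$, the event $i\le i^\dagger+1$ requires a bad round of index at least $i-1$. The variable $Y_i$ is independent of the other rounds, so (18) gives
$$\mathbb E\sum_{i\le i^\dagger+1}Y_i\le\mathbb E[Y_{i_0}]+\sum_{i>i_0}O(H_i^{-3})\big(1+\mathbb E[Y_i]\big)=O(\mathcal L^6G).$$

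All rounds after $i^\dagger$ are completed with candidate $d^\star$, so the counter is not reset after step 1 of round $i^\dagger+1$. Each level ends with at least $e^S$ packets. In these rounds, at most $\log T$ levels are therefore completed by time $T$, and at most $\log T+1$ are begun.

In particular, a round $i\ge i^\dagger+2$ begins by time $T$ only if $H_i\le8\log T$. There are $O(\mathcal L)$ such rounds, and each has $L_i=O(\mathcal L)$. Summing (19) over them gives at most
$$v(\theta)(\log T+1)+O\Big(\mathcal L^7\big[G^{1/3}((v(\theta)+C)\log T)^{2/3}+G\big]\Big).$$
Adding the earlier rounds, the inaccurate attempts and part (i) proves the theorem. ∎

## Divergence and deviation results

The following facts are standard or elementary. We include proofs for completeness.

**Lemma 5.** *Let $t,t',p,p'\in[0,1]$, $\omega\ge0$ and $0<D\le1$.*

*(a) If $p'\ge e^{-\omega}p$ and $1-p'\ge e^{-\omega}(1-p)$, then $I(t,p')\le I(t,p)+\omega$.*

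*(b) If $p,p'\in(0,1)$, then $|\sqrt{I(t,p')}-\sqrt{I(t,p)}|\le|\operatorname{logit}p'-\operatorname{logit}p|$.*

*(c) If $t\le1-D$, $p'\le\max(p,1-D)$ and $e^{-\omega}p\le p'\le e^\omega p$, then $\sqrt{I(t,p')}\le\sqrt{I(t,p)}+\omega/D$.*

*(d) If $\min(p,1-p)\ge e^{-\Lambda}$, then $|\sqrt{I(t,p)}-\sqrt{I(t',p)}|\le\sqrt{2+\Lambda}\,|\phi(t)-\phi(t')|$.*

*(e) If $t<1$, then $I(t,p)\ge(1-t)\big(\log\frac{1-t}{1-p}-1\big)$.*

*(f) The mean $\hat p$ of $N$ independent Bernoulli$(p)$ variables satisfies $\mathbb P(|\phi(\hat p)-\phi(p)|\ge u)\le2e^{-Nu^2}$ for all $u>0$.*

**Proof.** Part (a) follows from the definition of $I$. Part (e) follows from $t\log(t/p)\ge t\log t\ge t-1$.

For (b), the derivative of $I(t,p)$ in $\operatorname{logit}p$ is $p-t$. Pinsker's inequality gives $|p-t|\le\sqrt{I(t,p)/2}$.

For (c), if $p'>1-D$, then $t\le p'\le p$ and the divergence does not increase. Otherwise, replace $p$ by $\min(p,1-D)$. This preserves the ratio bound and does not increase $I(t,p)$. The two arguments are then equal, or their logits differ by at most $\omega/D$, and (b) applies.

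For (d), let $t\in(0,1)$, and let $U\le\Lambda$ be the log-likelihood ratio of $t$ against $p$ for one Bernoulli$(t)$ outcome. We have $u+e^{-u}-1\ge u^2/(2+u_+)$ for all real $u$. Therefore
$$t(1-t)\,(\partial_tI)^2=\operatorname{Var}U\le(2+\Lambda)\,\mathbb E[U+e^{-U}-1]=(2+\Lambda)\,I(t,p).$$
Since $dt/d\phi=2\sqrt{t(1-t)}$, integration proves (d). The endpoints follow by continuity.

For (f), Jensen's inequality gives
$$I(t,p)\ge-2\log\cos(\phi(t)-\phi(p))\ge(\phi(t)-\phi(p))^2.$$
Apply Chernoff's bound to each tail. ∎
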